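# A Gauss–Markov Theorem for Differential Privacy with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy constraints, a regression coefficient is best estimated from correlated observations by generalized least squares (GLS). We ask what replaces GLS under differential privacy (DP), for a given design and a given covariance matrix $\Sigma$. We assume that the errors satisfy a log-Sobolev inequality in the geometry of $\Sigma$. The answer is a leave-$k$-out version of the Gauss–Markov problem: for every set of $k$ users, choose a linear estimator that ignores them, so as to minimize the expected largest error under Gaussian noise. The values of these convex programs determine the minimax error under item-level and user-level DP, up to absolute constant factors in the error and in the privacy budget. This holds for every $\Sigma$, every design and, more generally, every linear functional on a symmetric convex class. The lower bound adapts a construction from the recent solution of Talagrand's convexity problem. As an application, we find the minimax rates of private mean estimation and Lipschitz regression under long-memory and antipersistent errors. They have a phase transition at memory parameter $-1/2$.

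## 1 Introduction

Differential privacy (Dwork et al., 2006) is the standard formal guarantee for statistics computed from personal data. Its *item-level* form hides one observation, and its *user-level* form hides all observations of one person. Its statistical price is well understood in many problems with independent observations (Karwa and Vadhan, 2018; Cai et al., 2021; Levy et al., 2021).

Roth and Avella-Medina (2025) extended this theory to dependent data. They assume that the joint law of the observations has log-Sobolev constant $\rho$, and show that noisy Winsorized means keep their i.i.d. rates when $\rho\asymp1$. For Gaussian errors, $\rho$ is the largest eigenvalue of the covariance matrix $\Sigma$. The Gauss–Markov theorem, in contrast, uses the whole matrix. Roth and Avella-Medina note that the resulting GLS estimator is hard to privatize, and they average per-user regressions instead.

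This suggests a question that does not seem to have been studied. *Given the design and $\Sigma$, how accurate can a private estimator be?*

A private estimator cannot rely on any $k\approx1/\varepsilon$ users. One might therefore guess that the answer is the GLS standard error after deleting the $k$ most informative users, or else the largest error among all GLS refits with $k$ users deleted. Both guesses can miss the correct quantity by a factor $\sqrt k$. In a linear model the correct quantity is
$$\min_{(u_S)}\ \mathbb E\max_{|S|\le k}|\langle u_S,G\rangle|,\qquad G\sim\mathcal N(0,\Sigma),\tag{1}$$
where $u_S$ ranges over the linear unbiased estimators that ignore the users in $S$.

Our contributions are the following.

(a) **A characterization for every covariance matrix.** Theorem 3.2 expresses the private minimax error through (1), with a bias term added for nonparametric classes. It covers pure and approximate DP, at item and user level. No logarithmic factor is lost, and no weak dependence is assumed.

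(b) **Universality.** The upper bound holds for all sub-Gaussian errors. The lower bound already holds for log-concave errors whose curvature is within 10% of the Gaussian one. Every class in between, including the log-Sobolev class, obeys the same formula.

(c) **Private GLS.** We give a deletion criterion under which the order of the GLS error is attainable privately. We also show that refitted GLS can be far from optimal in (1).

(d) **Rates for time series.** Let the errors have spectral density of order $|\omega|^{-2d}$. For $|d|<1/2$, privacy adds a term to the classical rate, and the order of this term does not depend on $d$. For $-1\le d\le-1/2$, privacy instead replaces $n$ by $n\varepsilon$.

### 1.1 Related Work

Without privacy, linear estimators of linear functionals are minimax up to constants over symmetric convex classes (Ibragimov and Khasminskii, 1985; Donoho, 1994). This corresponds to $k=0$ in our formula. For i.i.d. data, Rohde and Steinberger (2020) characterize locally private rates by a modulus of continuity, and McMillan et al. (2022) give instance-optimal private estimators in one-parameter exponential families.

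The link between privacy and robustness goes back to Dwork and Lei (2009). Asi et al. (2023) and Hopkins et al. (2023) turn robust estimators into private ones through the inverse sensitivity mechanism of Asi and Duchi (2020), truncated in the case of approximate DP. Our estimator follows their approach. Asi et al. also prove that the private and robust minimax errors are nearly equivalent in low dimension. These reductions do not say what either error is for a given $\Sigma$, or that linear estimators determine it.

For dependent data, Sopa et al. (2026) develop private inference for longitudinal regression from per-user fits. Issartel and Roueff (2026) determine the cost of local privacy for spectral density estimation. We know of no earlier characterization in the central model for a general covariance matrix.

Our lower bound borrows a key idea from Hua, Song and Tudose (2026, Proposition 3.3). They use softmax weights to split a Gaussian law into strongly log-concave pieces with prescribed means. Lemma 3.5 is a variant in which the means only have to lie in given convex sets, and we prove it in full. We combine it with a packing argument in the style of Hardt and Talwar (2010).

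## 2 Preliminaries

### 2.1 Notation

The data is a vector in $\mathbb R^N$ whose coordinates are partitioned among $n$ users. For $S\subseteq[n]$, let $V_S$ be the space of vectors supported on the coordinates of the users in $S$. Let $\mathcal S_k:=\{S\subseteq[n]:|S|\le k\}$, and let $d_H(x,x')$ be the number of users on which $x$ and $x'$ differ.

We fix $\Sigma\succ0$ and write
$$G\sim\mathcal N(0,\Sigma),\qquad\sigma(u):=\sqrt{u^\top\Sigma u},\qquad\|h\|_*:=\sqrt{h^\top\Sigma^{-1}h}.$$
These two norms are dual to each other. We set $\|Z\|_{\psi_2}:=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.2 Differential Privacy

**Definition 2.1.** A randomized algorithm $\mathcal A:\mathbb R^N\to\mathbb R$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(x)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(x')\in E)+\delta$$
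for all Borel sets $E$ and all $x,x'$ with $d_H(x,x')\le1$.

Item-level DP is the case $N=n$. Iterating the definition gives *group privacy*: if $d_H(x,x')\le k$, then
$$\mathbb P(\mathcal A(x)\in E)\le e^{k\varepsilon}\big(\mathbb P(\mathcal A(x')\in E)+\delta/\varepsilon\big).\tag{2}$$

### 2.3 Log-Sobolev Dependence with a Given Shape

**Definition 2.2.** We consider three classes of laws for an error vector $\xi\in\mathbb R^N$.

1. $\mathcal P_{\rm lc}$ consists of the centered laws with a smooth density $e^{-\Psi}$ such that $\Sigma^{-1}\preceq\nabla^2\Psi\preceq1.1\,\Sigma^{-1}$.
2. $\mathcal P_{\rm ls}$ consists of the centered laws with $\operatorname{Ent}(f(\xi)^2)\le2\,\mathbb E[\sigma(\nabla f(\xi))^2]$ for all smooth $f$.
3. $\mathcal P_{\rm sg}$ consists of the laws with $\|\langle u,\xi\rangle\|_{\psi_2}\le3\sigma(u)$ for all $u$.

The Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014) give
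$$\mathcal N(0,\Sigma)\in\mathcal P_{\rm lc}\subseteq\mathcal P_{\rm ls}\subseteq\mathcal P_{\rm sg}.$$
For $\Sigma=\rho I$, the inequality defining $\mathcal P_{\rm ls}$ is the one assumed by Roth and Avella-Medina.

**Definition 2.3** (Model). Let $K\subseteq\mathbb R^N\times\mathbb R$ be a nonempty convex set with $K=-K$. We observe $X=m+\xi$ for an unknown $(m,t)\in K$, and we want to estimate $t$. Both $K$ and $\Sigma$ are public.

The linear model with design $D$ and target $\langle x_0,\theta\rangle$ is $K=\{(D\theta,\langle x_0,\theta\rangle):\theta\in\mathbb R^p\}$. Pointwise nonparametric regression with a fixed design is another instance.

Fix a failure probability $\beta$ and a class $\mathcal P$ of error laws. The *minimax error* $\mathfrak M(\varepsilon,\delta)$ is the infimum of all $r>0$ for which some $(\varepsilon,\delta)$-DP algorithm satisfies
$$\mathbb P(|\mathcal A(m+\xi)-t|>r)\le\beta\quad\text{for all }(m,t)\in K\text{ and all laws of }\xi\text{ in }\mathcal P.\tag{3}$$
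Throughout, we assume
$$0<\varepsilon\le1,\qquad0<\beta\le1/16,\qquad0\le\delta\le\varepsilon\beta.$$
We write $\lambda:=\sqrt{\log(1/\beta)}$ and $\Lambda:=\log(\varepsilon/\delta)\in[\lambda^2,\infty]$. Except in Proposition 5.3, $\mathcal P$ is any class with $\mathcal P_{\rm lc}\subseteq\mathcal P\subseteq\mathcal P_{\rm sg}$.

## 3 Private Estimation from Leave-$k$-Out Estimators

### 3.1 The Deletion Radius

The worst-case bias of the linear estimator $\langle u,X\rangle$ is
$$b(u):=\sup_{(m,t)\in K}|\langle u,m\rangle-t|\in[0,\infty].$$

**Definition 3.1.** A *$k$-deletion family* is a collection $(u_S)_{S\in\mathcal S_k}$ with $u_S\perp V_S$. Its *cost* is
$$\max_Sb(u_S)+\lambda\max_S\sigma(u_S)+\mathbb E\max_S|\langle u_S,G\rangle|.$$
The *deletion radius* $R_k\in[0,\infty]$ is the infimum of the cost over all $k$-deletion families.

The radius is nondecreasing in $k$. In a linear model, $b(u)$ is zero for unbiased $u$ and infinite otherwise. For fixed $\beta$, the radius then has the order of (1). Define
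$$\Phi(\varepsilon,\delta):=\max\Big\{\min\Big(1,\frac{e^{-\varepsilon k}}{\beta}\Big)R_k\ :\ k\in\mathbb Z,\ 0\le k\le\frac{\log(\varepsilon/\delta)}{2\varepsilon}\Big\}.$$

**Theorem 3.2** (Private Gauss–Markov Theorem). *There are absolute constants $c,C>0$ such that, for every $\Sigma$, every $K$ and every partition of the coordinates among users,*
$$c\,\Phi(\varepsilon,\delta)\ \le\ \mathfrak M(\varepsilon,\delta)\ \le\ C\,\Phi(\varepsilon/40,\delta/40).$$

The two inequalities are Theorems 3.4 and 3.6 below. When $R_k$ grows polynomially, the factor 40 disappears and a single value of $k$ decides. Put
$$k_0:=\lfloor1/\varepsilon\rfloor,\qquad k_{\max}:=20\Lambda/\varepsilon.$$

**Corollary 3.3.** *Let $\beta=1/20$. Then $\mathfrak M(\varepsilon,\delta)\gtrsim R_{k_0}$. If $R_k\le(1+\varepsilon k)^2\bar R$ for all $k\le k_{\max}$, then $\mathfrak M(\varepsilon,\delta)\lesssim\bar R$.*

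The results of this section are proven in Appendix B.

### 3.2 The Estimator and Its Guarantees

Algorithm 1 scores a candidate $t$ by the number of users whose data must change before all leave-$k$-out estimates agree with $t$. It uses families of several depths, with a tolerance that grows with the depth. A small atom keeps the output law stable when every candidate scores badly. The constant $C_1$ is that of Theorem A.1.

> **Algorithm 1.** DeletionEstimator$(x,\varepsilon,\delta,F)$
>
> **Require:** $x\in\mathbb R^N$ and a finite $F>\Phi(\varepsilon/40,\delta/40)$
>
> 1. $\eta\gets\varepsilon/40$, $\ J\gets10\Lambda/\varepsilon$, $\ r\gets6C_1F$.
> 2. For $i=0,1,\dots$, let $k_i\gets\lfloor\min\{2J,(\lambda^2+i)/\eta\}\rfloor$ and fix a $k_i$-deletion family $(u^i_S)$ of cost at most $Fe^i$.
> 3. Call $(x',t)$ *consistent* if $|\langle u_S^i,x'\rangle-t|\le re^{2i}$ for all $i\ge0$ and $S\in\mathcal S_{k_i}$.
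> 4. $\operatorname{len}(x,t)\gets\inf\{d_H(x,x'):(x',t)\text{ is consistent}\}$.
> 5. $w_x(t)\gets\big(e^{-\varepsilon\operatorname{len}(x,t)/2}-e^{-\varepsilon J/2}\big)_+$.
> 6. **Return** a draw from the law proportional to $w_x(t)\,dt+\frac{\beta r}{8}\,\mathrm{Dirac}_0(dt)$.

The families in Line 2 do not depend on the data. They exist because $R_{k_i}<F\max(1,\beta e^{\eta k_i})\le Fe^i$.

**Theorem 3.4.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. For all $(m,t)\in K$ and all error laws in $\mathcal P_{\rm sg}$, its error is at most $180\,C_1F$ with probability at least $1-\beta$.*

### 3.3 Minimax Optimality

The lower bound must turn the failure of all linear families into the failure of all estimators. If $t<R_k/4$, a separation argument shows that every large convex set contains a vector that is close, outside $k$ users, to a signal with target value $t$. The next lemma converts this geometric fact into a coupling.

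**Lemma 3.5.** *Let $C_1',\dots,C_M'\subseteq\mathbb R^N$ be convex. Suppose that every open convex set $P$ with $\mathbb P(G\in P)\ge3/4$ meets one of them. Then $G$ can be coupled with an index $I\in\{0,\dots,M\}$ such that $\mathbb P(I\ne0)\ge1/8$ and, for each $i\ge1$ with $\mathbb P(I=i)>0$:*

1. *given $I=i$, the vector $G$ has a smooth density $e^{-\Psi_i}$ with $\nabla^2\Psi_i\succeq\Sigma^{-1}$;*
2. *$\mathbb E[G\mid I=i]$ lies in the closure of $C_i'$.*

With constant probability, pure noise is therefore a sum of a signal, a corruption of $k$ users and a centered log-concave error, up to a small shift. By (2), a private algorithm must respond to that signal.

**Theorem 3.6.** *Suppose an $(\varepsilon,\delta)$-DP algorithm satisfies (3) with $\mathcal P=\mathcal P_{\rm lc}$. Then $r\ge\Phi(\varepsilon,\delta)/1584$.*

## 4 User-Level DP Generalized Least Squares

From now on $\beta=1/20$. Consider the linear model, with $D$ of full column rank. Let $\nu_k$ be the largest variance, under $\mathcal N(0,\Sigma)$, of the GLS estimator of $\langle x_0,\theta\rangle$ after at most $k$ users are deleted. It is infinite if some deletion makes the target unidentifiable. Proofs are in Appendix C.

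**Lemma 4.1.** *For $1\le k\le n$,*
$$\sqrt{\nu_k}\ \lesssim\ R_k\ \lesssim\ \sqrt{\nu_0}+\sqrt{k\log(en/k)\,(\nu_k-\nu_0)}.$$

So $R_k$ has the order of the GLS standard error whenever deleting $k$ users raises the GLS variance by a fraction of at most $1/(k\log(en/k))$.

For longitudinal data, let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$ and let $D_j$ be the design of user $j$. Put $M_j:=D_j^\top\Sigma_j^{-1}D_j$. The *maximal leverage* $\mathsf h$ is the smallest number with $M_j\preceq\mathsf h\sum_lM_l$ for all $j$.

**Corollary 4.2.** *If $\mathsf h\,k_{\max}\le1/2$, then*
$$\sqrt{\nu_0}\ \lesssim\ \mathfrak M(\varepsilon,\delta)\ \lesssim\ \sqrt{\nu_0}\,\Big(1+\frac{\sqrt{\mathsf h\log(n\varepsilon)}}{\varepsilon}\Big).$$

Unlike in Roth and Avella-Medina (2025, Section 5.3), the benchmark is GLS and no single user needs to identify $\theta$. On the other hand, their estimator is fast and also protects the covariates. Leverage plays a similar role for private ordinary least squares in Brown et al. (2024).

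**Example 4.3** (GLS does not determine $R_k$). For the mean of i.i.d. standard errors, $\nu_k=1/(n-k)$, while $R_k\gtrsim k/n$ for $k\le n/4$ by Lemma D.1. Hence $\sqrt{\nu_k}$ can be too small by a factor of order $\sqrt k$.

In the other direction, let $U,Z_1,\dots,Z_{4k}$ be independent standard Gaussians, and take the covariance of
$$X_i=\theta+\sqrt{2k}\,Z_i\quad(i\le2k),\qquad X_i=\theta+U+Z_i\quad(2k<i\le4k).$$
The average of the remaining users of the second group has error at most $|U|+k^{-1}\sum_i|Z_i|$. So $R_k\lesssim1$.

Now delete $k$ users of the first group. GLS gives weight at least $1/3$ to the mean of the other $k$. Deleting the smaller or the larger member of each of $k$ fixed pairs therefore yields two refits that differ by order $\sqrt k$ in expectation. The family of GLS refits thus has cost $\gtrsim\sqrt k$. The two groups are about equally informative without privacy, but the correlated group is far more stable under deletion.

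## 5 Item-Level DP Estimation with Stationary Errors

Let $N=n$. Constants in this section may depend on $d$ and on the constants in the following assumption. Proofs are in Appendix D.

**Assumption 5.1.** $\Sigma$ is the covariance matrix of $n$ consecutive values of a stationary sequence with spectral density $g(\omega)\asymp|\omega|^{-2d}$ on $[-\pi,\pi]$, where $-1\le d<1/2$.

Long memory is the case $d>0$, and antipersistence is $d<0$. Differencing a stationary series lowers $d$ by one. We consider two problems.

- *Mean estimation:* $X_i=t+\xi_i$ with $t\in\mathbb R$.
- *Nonparametric regression:* $X_i=f(i/n)+\xi_i$ with target $f(1/2)$, where $f$ is 1-Lipschitz and $\|f\|_\infty\le1$.

**Theorem 5.2.** *Make Assumption 5.1, and let $n\varepsilon\ge C\Lambda$ for a large enough constant $C$. With $\gamma:=\frac{1-2d}{3-2d}$, the order of $\mathfrak M(\varepsilon,\delta)$ is as follows.*

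| | Mean estimation | Nonparametric regression |
|---|---|---|
| $-\frac12<d<\frac12$ | $n^{d-1/2}+\dfrac{\sqrt{\log(n\varepsilon)}}{n\varepsilon}$ | $n^{-\gamma}+\dfrac{(\log(n\varepsilon))^{1/4}}{\sqrt{n\varepsilon}}$ |
| $-1\le d\le-\frac12$ | $(n\varepsilon)^{d-1/2}$ | $(n\varepsilon)^{-\gamma}$ |

The terms $n^{d-1/2}$ and $n^{-\gamma}$ are the non-private rates; see Adenstedt (1974) and, for long memory, Hall and Hart (1990).

For $d>0$, the log-Sobolev constant diverges, so the weak dependence condition of Roth and Avella-Medina fails. For $d\le0$, their bounds are those of the case $d=0$ up to logarithms. Theorem 5.2 shows that these can be polynomially too large. At $d=-1$, the whole error of mean estimation is $(n\varepsilon)^{-3/2}$, which is less than the Laplace noise of a Winsorized mean.

The transition is not caused by the non-Gaussian laws in $\mathcal P$.

**Proposition 5.3.** *In the setting of Theorem 5.2, let $\varepsilon\le1/30$ and $\mathcal P=\{\mathcal N(0,\Sigma)\}$. The rate of mean estimation is unchanged if $d<-1/2$. Otherwise it is smaller by at most a factor $\sqrt{\log(n\varepsilon)}$.*

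## 6 Final remarks

Linear estimators and Gaussian calculations continue to determine the minimax error under privacy, once a single estimator is replaced by a deletion family.

The result has several limits. The program defining $R_k$ has one vector for each $S\in\mathcal S_k$, and we do not claim that Algorithm 1 is efficient. The design and $\Sigma$ are treated as public, although privacy does not require them to be correct. The target is a scalar; composition gives upper bounds for vectors, which we have not matched in general. Finally, Theorem 3.2 concerns a class of error laws. For the single law $\mathcal N(0,\Sigma)$ with general $\Sigma$, we prove only the upper bound.

## A Auxiliary Results

The first result is Talagrand's comparison theorem. The form below is Theorem 4.1 of Liaw et al. (2017), applied to $\Sigma^{1/2}\mathcal U\cup\{0\}$.

**Theorem A.1.** *There is an absolute constant $C_1\ge1$ such that the following holds for finite $\mathcal U\subset\mathbb R^N$ and $\xi$ with law in $\mathcal P_{\rm sg}$. With $\Gamma:=\mathbb E\max_{u\in\mathcal U}|\langle u,G\rangle|$, we have $\mathbb E\max_{u\in\mathcal U}|\langle u,\xi\rangle|\le C_1\Gamma$, and for all $s\ge0$,*
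$$\mathbb P\Big(\max_{u\in\mathcal U}|\langle u,\xi\rangle|>C_1\big(\Gamma+s\max_{u\in\mathcal U}\sigma(u)\big)\Big)\le e^{-s^2}.$$

**Lemma A.2.** *Let $Z$ be centered, with a smooth density $e^{-\Psi}$ such that $\nabla^2\Psi\succeq\Sigma^{-1}$. Let $G'\sim\mathcal N(0,\Sigma)$ be independent of $Z$, and let $0<a\le1/4$. Then the law of $\xi:=aZ+\sqrt{1-a^2}\,G'$ is in $\mathcal P_{\rm lc}$.*

*Proof.* After a linear change of variables, $\Sigma=I$. Put $s=1-a^2$. Differentiating the density $p$ of $\xi$ gives
$$-\nabla^2\log p(x)=s^{-1}I-s^{-2}\operatorname{Cov}(aZ\mid\xi=x).$$
The conditional law of $aZ$ has a potential with Hessian at least $(a^{-2}+s^{-1})I=(a^2s)^{-1}I$. By the Brascamp–Lieb inequality, its covariance is at most $a^2sI$. Hence $I\preceq-\nabla^2\log p\preceq s^{-1}I$, and $s^{-1}\le16/15$. ∎

We also use that $\|Z-\mathbb EZ\|_{\psi_2}\lesssim\|Z\|_{\psi_2}$, and that $\|\sum_lZ_l\|_{\psi_2}^2\lesssim\sum_l\|Z_l\|_{\psi_2}^2$ for independent centered $Z_l$ (Vershynin, 2018, Section 2.6).

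## B Proofs of Section 3

### B.1 Proof of the Upper Bound

*Proof of Theorem 3.4.* The set of consistent pairs is closed. The sublevel sets of $\operatorname{len}$ are therefore $\sigma$-compact, so $\operatorname{len}$ is Borel.

**Step 1: candidates with small scores are close.** Let $j\le2J$ be an integer. We claim that
$$\operatorname{len}(x,t)+\operatorname{len}(x,t')\le j\quad\Longrightarrow\quad|t-t'|\le15r\,(1+\beta e^{2\eta j}).\tag{4}$$
Put $i=\lceil(\eta j-\lambda^2)_+\rceil$, so that $j\le k_i$. Let $x'$ and $x''$ attain the two scores. Let $S$ be the set of users on which at least one of them differs from $x$. Then $|S|\le k_i$ and $\langle u^i_S,x'\rangle=\langle u^i_S,x''\rangle$. Consistency gives $|t-t'|\le2re^{2i}$. Since $e^i\le e\max(1,\beta e^{\eta j})$ and $2e^2\le15$, this proves (4).

Let $\mu_x$ be the measure in Line 6, with total mass $Z_x\ge\beta r/8$. Finite scores are at most $n$, so (4) shows that $w_x$ has bounded support. Hence $Z_x<\infty$.

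**Step 2: privacy.** Let $d_H(x,x')\le1$. Then $\operatorname{len}(x',t)\le\operatorname{len}(x,t)+1$. Since $e^{\varepsilon/2}-1\le\varepsilon$ and $\varepsilon J/2=5\Lambda$,
$$w_x(t)\le e^{\varepsilon/2}w_{x'}(t)+\varepsilon e^{-5\Lambda}\,\mathbf 1\{\operatorname{len}(x,t)<J\}.$$
For $\delta>0$, the set $\{t:\operatorname{len}(x,t)<J\}$ has diameter at most $15r(1+\beta e^{\Lambda})$, by (4) and $4\eta J=\Lambda$. Therefore, for all Borel $E$,
$$\mu_x(E)\le e^{\varepsilon/2}\mu_{x'}(E)+\Delta,\qquad\Delta:=15r\varepsilon e^{-5\Lambda}(1+\beta e^\Lambda).$$
For $\delta=0$ the same holds with $\Delta=0$. Exchanging $x$ and $x'$ gives $Z_{x'}\le e^{\varepsilon/2}Z_x+\Delta$. Hence
$$\frac{\mu_x(E)}{Z_x}\le e^{\varepsilon}\frac{\mu_{x'}(E)}{Z_{x'}}+\frac{(1+e^{\varepsilon/2})\Delta}{Z_x}.$$
For $\delta>0$, we use $16\le1/\beta\le e^\Lambda$ to bound the last term by
$$\frac{24\Delta}{\beta r}\le720\,\varepsilon e^{-4\Lambda}=720\,\delta e^{-3\Lambda}\le\delta.$$

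**Step 3: utility.** Let $X=m+\xi$ with $(m,t)\in K$. Apply Theorem A.1 to the $i$-th family with $s=\sqrt{\lambda^2+i+2}\le2\lambda e^i$. The failure probabilities sum to at most $\beta/4$. Outside these events,
$$\max_S|\langle u_S^i,\xi\rangle|\le2C_1Fe^{2i}=re^{2i}/3\quad\text{for all }i.$$
Fix such a $\xi$. As $b(u^i_S)\le re^{2i}/3$, the pair $(X,t')$ is consistent whenever $|t'-t|\le r/3$. Thus $Z_X\ge\frac{2r}3(1-e^{-5\Lambda})\ge r/2$, and the atom has probability at most $\beta/4$.

Suppose $w_X(t')>0$ and $|t'-t|=15r(1+y)$ with $y\ge1$. Apply (4) with $j=\operatorname{len}(X,t')$ and $\operatorname{len}(X,t)=0$. It gives $e^{2\eta j}\ge y/\beta$, so
$$w_X(t')\le e^{-20\eta j}\le(\beta/y)^{10}.$$
The integral of $w_X$ over $|t'-t|>30r$ is therefore at most $4r\beta^{10}$. This contributes probability at most $8\beta^{10}\le\beta/4$. In total, the error exceeds $30r=180\,C_1F$ with probability less than $\beta$. ∎

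### B.2 Proof of the Lower Bound

*Proof of Lemma 3.5.* Discard the empty sets; taking $P=\mathbb R^N$ shows that at least one set remains. The functions $\zeta_i(u):=\sup_{y\in C_i'}\langle-u,y\rangle$ are sublinear and lower semicontinuous, with values in $(-\infty,\infty]$. For $u_1,\dots,u_M\in\mathbb R^N$ put
$$\ell_i(z):=\langle u_i,z\rangle+\zeta_i(u_i),\qquad H(u_1,\dots,u_M):=\mathbb E\log\Big(1+\sum_ie^{\ell_i(G)}\Big).$$
The function $H$ is finite at $0$, and it is lower semicontinuous by Fatou's lemma. For a fixed $c_i\in C_i'$ we have $H\ge\mathbb E\langle u_i,G-c_i\rangle_+$. This bound is continuous, positively homogeneous, and positive for $u_i\ne0$. So $H$ is coercive and has a minimizer. We fix one and note that all $\zeta_i(u_i)$ are then finite.

Given $G=z$, let $I=i\ge1$ with probability
$$\pi_i(z):=\frac{e^{\ell_i(z)}}{1+\sum_je^{\ell_j(z)}},$$
and let $I=0$ otherwise. Each $\log\pi_i$ is smooth and concave, which proves the first property.

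Let $\zeta_i(v)<\infty$ and $s>0$. Replacing $u_i$ by $u_i+sv$ raises $\ell_i(z)$ by at most $s(\langle v,z\rangle+\zeta_i(v))$. Minimality and dominated convergence as $s\downarrow0$ give
$$\mathbb E\big[\pi_i(G)\,(\langle v,G\rangle+\zeta_i(v))\big]\ge0.$$
Hence $\langle-v,\mathbb E[G\mid I=i]\rangle\le\zeta_i(v)$ for every $v$. This proves the second property.

Finally, the open convex set $P=\{z:\ell_i(z)<0\text{ for all }i\}$ misses every $C_i'$, because $\ell_i\ge0$ on $C_i'$. So $\mathbb P(G\notin P)>1/4$. Outside $P$ we have $\sum_{i\ge1}\pi_i\ge1/2$, and thus $\mathbb P(I\ne0)\ge1/8$. ∎

*Proof of Theorem 3.6.* Fix an integer $0\le k\le\Lambda/(2\varepsilon)$ with $R_k>0$, and fix $0<t<R_k/4$. For $S\in\mathcal S_k$ define the convex set
$$C_S':=\{m+h+v:\ (m,t)\in K,\ \|h\|_*\le\lambda,\ v\in V_S\}.$$

**Step 1: Lemma 3.5 applies.** Suppose an open convex $P$ with $\mathbb P(G\in P)\ge3/4$ misses every $C_S'$. Then $B:=P\cap(-P)$ is a symmetric convex neighborhood of $0$ with $\mathbb P(G\in B)\ge1/2$. The convex set
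$$K_S:=\{(m+h+v+z,\,s):\ (m,s)\in K,\ \|h\|_*\le\lambda,\ v\in V_S,\ z\in B\}$$
does not contain $(0,t)$, since otherwise $-z\in B\cap C_S'$. So there is $(u_S,\alpha)\ne0$ with
$$\alpha s-\langle u_S,x\rangle\le\alpha t\quad\text{for all }(x,s)\in K_S.$$
As $0\in K_S$, we have $\alpha\ge0$. If $\alpha=0$, then $\langle u_S,\cdot\rangle\ge0$ on $B$, which forces $u_S=0$, a contradiction. We may therefore take $\alpha=1$.

Since $V_S$ is a subspace, $u_S\perp V_S$. Taking suprema and using symmetry,
$$b(u_S)+\lambda\sigma(u_S)+\sup_{z\in B}|\langle u_S,z\rangle|\le t.$$
In particular, $\max_S|\langle u_S,G\rangle|$ has a median of at most $t$. By the Gaussian Poincaré inequality, its standard deviation is at most $\max_S\sigma(u_S)\le t$. Its mean is thus at most $2t$. The family $(u_S)$ then has cost at most $4t<R_k$, a contradiction.

We obtain an index $I\in\{0\}\cup\mathcal S_k$. The closure of $C_S'$ lies in the same set with $2\lambda$ in place of $\lambda$. So whenever $\mathbb P(I=S)>0$,
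$$y_S:=\mathbb E[G\mid I=S]=m_S+h_S+v_S,\qquad(m_S,t)\in K,\quad\|h_S\|_*\le2\lambda,\quad v_S\in V_S.$$

**Step 2: the algorithm finds signals in pure noise.** Let $G'\sim\mathcal N(0,\Sigma)$ be independent of $(G,I)$, and let $0<a\le1/4$. Put
$$E_a:=[at-r,at+r],\qquad X^0:=aG+\sqrt{1-a^2}\,G'\sim\mathcal N(0,\Sigma).$$
On the event $I=S$,
$$X^0=am_S+ah_S+av_S+\xi,\qquad\xi:=a(G-y_S)+\sqrt{1-a^2}\,G'.$$
Write $\mathbb P_S$ for probability given $I=S$. Under $\mathbb P_S$, the law of $\xi$ is in $\mathcal P_{\rm lc}$ by Lemma A.2. Also $(am_S,at)\in K$. Hence (3) gives
$$\mathbb P_S(\mathcal A(am_S+\xi)\notin E_a)\le\beta.$$

Adding $ah_S$ amounts to shifting $G'$. The likelihood ratio of this shift has second moment
$$\exp\Big(\frac{a^2\|h_S\|_*^2}{1-a^2}\Big)\le e^{4\lambda^2/15}\le\beta^{-1/3}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_S(\mathcal A(am_S+ah_S+\xi)\notin E_a)\le\beta^{1/3}\le1/2.$$

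Adding $av_S$ changes at most $k$ users. Since $e^{k\varepsilon}\delta/\varepsilon\le\sqrt{\delta/\varepsilon}\le1/4$, group privacy (2) yields $\mathbb P_S(\mathcal A(X^0)\in E_a)\ge e^{-k\varepsilon}/4$. Averaging over $I$,
$$\mathbb P(\mathcal A(G)\in E_a)\ge e^{-k\varepsilon}/32\quad\text{for all }0<a\le1/4.$$

**Step 3: packing.** Take $a=3rj/t$ for the integers $1\le j\le t/(12r)$. The intervals $E_a$ are disjoint from each other and from $[-r,r]$. By (3) at $(0,0)\in K$, their total probability under $\mathcal A(G)$ is at most $\beta$. Hence $\lfloor t/(12r)\rfloor\le32\beta e^{k\varepsilon}$, so
$$t\le396\,r\max(1,\beta e^{k\varepsilon}).$$
Let $t\uparrow R_k/4$ and maximize over $k$. ∎

*Proof of Corollary 3.3.* We have $\Lambda\ge\log20>2$, so $k_0\le\Lambda/(2\varepsilon)$. Also $e^{-\varepsilon k_0}\ge\beta$. Hence $\Phi(\varepsilon,\delta)\ge R_{k_0}$. For the second claim, $\Phi(\varepsilon/40,\delta/40)\le20\bar R\sup_{x\ge0}e^{-x/40}(1+x)^2$. ∎

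## C Proofs of Section 4

*Proof of Lemma 4.1.* A family of finite cost is unbiased, so $\max_S\sigma(u_S)^2\ge\nu_k$. This gives the lower bound.

For the upper bound, assume $\nu_k<\infty$ and let $u_S$ be the GLS weights after deleting $S$. The vector $u_\emptyset$ minimizes $\sigma$ on the affine space of unbiased weights. By Pythagoras' theorem,
$$\sigma(u_S-u_\emptyset)^2=\sigma(u_S)^2-\nu_0\le\nu_k-\nu_0.$$
Now apply the Gaussian maximal inequality, with $|\mathcal S_k|\le(en/k)^k$. ∎

*Proof of Corollary 4.2.* For $|S|\le k\le k_{\max}$ we have $\sum_{j\notin S}M_j\succeq(1-k\mathsf h)\sum_jM_j$. Hence $\nu_k\le\nu_0/(1-k\mathsf h)\le\nu_0(1+2k\mathsf h)$. Also $\mathsf h\ge1/n$, so $k_{\max}\le n/2$ and $n\varepsilon\ge100$. Lemma 4.1 gives, for $1\le k\le k_{\max}$,
$$R_k\lesssim\sqrt{\nu_0}\big(1+k\sqrt{\mathsf h\log(en/k)}\big)\lesssim(1+\varepsilon k)\sqrt{\nu_0}\big(1+\varepsilon^{-1}\sqrt{\mathsf h\log(n\varepsilon)}\big).$$
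Conclude with Corollary 3.3. ∎

## D Proofs of Section 5

Extend vectors by zero to $\mathbb Z$ and write $\hat u(\omega)=\sum_ju_je^{\mathrm ij\omega}$. Integrals are over $[-\pi,\pi]$. Assumption 5.1, Parseval's identity and the Cauchy–Schwarz inequality give
$$\sigma(u)^2\asymp\int|\hat u|^2|\omega|^{-2d}d\omega,\qquad\|h\|_*^2\lesssim\int|\hat h|^2|\omega|^{2d}d\omega.\tag{5}$$
For integers $k\ge1$ and $4k\le W\le n$, define
$$\varphi_k(W):=\begin{cases}W^{d-1/2}+\frac kW\sqrt{\log(W/k)},&d>-1/2,\\(W/k)^{d-1/2},&d\le-1/2.\end{cases}$$

**Lemma D.1.** *Let $\mathcal W\subseteq[n]$ consist of $W$ consecutive indices.*

(a) *There are probability vectors $u_S$ supported on $\mathcal W\setminus S$ such that $\mathbb E\max_{S\in\mathcal S_k}|\langle u_S,G\rangle|\lesssim\varphi_k(W)$.*

(b) *Let $(m,t)\in K$, where $m$ is nonnegative, unimodal and supported on $\mathcal W$, with $\|m\|_\infty\le\varphi_k(W)$. Then $R_k\gtrsim t$.*

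*Proof of (a).* A *tent of length $L$* is a translate of the self-convolution of the uniform law on $\lceil L/2\rceil$ consecutive integers. Such a vector $w$ has at most $L$ nonzero entries, each at most $2/L$, and $|\hat w(\omega)|\lesssim\min\{1,(L\omega)^{-2}\}$. By (5), $\sigma(w)\lesssim L^{d-1/2}$.

Let $d\le-1/2$. Place $2k$ disjoint tents $w_l$ of length $\lfloor W/(2k)\rfloor$ in $\mathcal W$. Let $u_S$ be the average of those whose support misses $S$. There are at least $k$ of them, so $|\langle u_S,G\rangle|\le k^{-1}\sum_l|\langle w_l,G\rangle|$ for all $S$. Take expectations.

Let $d>-1/2$. Take one tent $w$ of length $W$ in $\mathcal W$, and let $u_S$ be $w$ conditioned on the complement of $S$. The removed mass is at most $2k/W\le1/2$. So for every $\tau>0$,
$$|\langle u_S,G\rangle|\le2|\langle w,G\rangle|+\frac4W\Big(k\tau+\sum_{i\in\mathcal W}(|G_i|-\tau)_+\Big).$$
With $\tau=\sqrt{2\Sigma_{11}\log(W/k)}$, we have $\mathbb E(|G_i|-\tau)_+\le\sqrt{\Sigma_{11}}\,k/W$. Since $\Sigma_{11}\asymp1$, the claim follows. ∎

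*Proof of (b).* It suffices to find a random vector $Y$ that differs from $m$ in at most $k$ coordinates and satisfies
$$\|\langle u,Y\rangle\|_{\psi_2}\lesssim\sigma(u)\quad\text{for all }u.\tag{6}$$
Indeed, every deletion family then has $t\le\max_Sb(u_S)+\max_S|\langle u_S,Y\rangle|$. By Theorem A.1, the expectation of the right side is at most a constant times the cost.

Suppose first that $d>-1/2$ and that $W^{d-1/2}$ is the larger term of $\varphi_k(W)$. Unimodality gives $|\hat m(\omega)|\lesssim\|m\|_\infty\min\{W,1/|\omega|\}$. By (5),
$$\|m\|_*\lesssim\|m\|_\infty W^{1/2-d}.\tag{7}$$
The right side is bounded, so $Y=m$ satisfies (6).

In the remaining cases we use stratified sampling, as in Monte Carlo quadrature. Choose $L=2^q$ with $W/k\le L<2W/k$. Then
$$L\|m\|_\infty\lesssim1/\kappa,\qquad\kappa:=\begin{cases}q^{-1/2},&d>-1/2,\\L^{-d-1/2},&d\le-1/2.\end{cases}$$
Cover $\mathcal W$ by at most $k$ disjoint blocks $B_l$ of $L$ consecutive integers, and put $\mu_l=\sum_{i\in B_l}m_i$. In each block with $\mu_l>0$, independently draw $I_l=i$ with probability $m_i/\mu_l$. Let
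$$Y:=m-\sum_l\mu_le_{I_l},\qquad\text{so that}\qquad\langle u,Y\rangle=-\sum_l\mu_l(u_{I_l}-\mathbb Eu_{I_l}).$$

Let $U_l$ be uniform on $B_l$ and put $\vartheta_l:=\|u_{U_l}-\mathbb Eu_{U_l}\|_{\psi_2}$. The law of $I_l$ has density at most $A_l:=L\|m\|_\infty/\mu_l\ge1$ with respect to that of $U_l$. Since $A_l(e^{x/A_l}-1)\le e^x-1$ for $x\ge0$, passing from $U_l$ to $I_l$ multiplies $\psi_2$-norms by at most $\sqrt{A_l}\le A_l$. Centering and independence therefore give
$$\|\langle u,Y\rangle\|_{\psi_2}^2\lesssim L^2\|m\|_\infty^2\sum_l\vartheta_l^2.$$
It remains to prove that
$$\sum_l\vartheta_l^2\lesssim\kappa^2\sigma(u)^2.\tag{8}$$

Let $\Pi_ju$ be the average of $u$ over the dyadic subintervals of length $2^j$ of each block. Put $\Delta_j:=\Pi_{j-1}u-\Pi_ju$. Then
$$u_{U_l}-\mathbb Eu_{U_l}=\sum_{j=1}^q\Delta_j(U_l).$$
The function $\Delta_j^2$ is constant on each of the $2^{q-j}$ subintervals of length $2^j$ in $B_l$. Let $\alpha_{lj}^2$ be the sum of these $2^{q-j}$ values. On each subinterval, $|\Delta_j|$ is half the difference between the averages of $u$ on its two halves. By Jensen's inequality and Parseval's identity,
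$$\sum_l\alpha_{lj}^2\le2^{-j}\sum_{i\in\mathbb Z}(u_i-u_{i+2^{j-1}})^2\lesssim2^{-j}\int|\hat u|^2\min\{1,4^j\omega^2\}\,d\omega.\tag{9}$$

**Case 1: $d\le-1/2$.** The variables $\Delta_q(U_l),\dots,\Delta_1(U_l)$ are martingale differences with $|\Delta_j(U_l)|\le\alpha_{lj}$. Azuma's inequality gives $\vartheta_l^2\lesssim\sum_j\alpha_{lj}^2$. Since $1\le-2d\le2$,
$$\sum_{j=1}^q2^{-j}\min\{1,4^j\omega^2\}\lesssim\min\{|\omega|,L\omega^2\}\le L^{-1}(L|\omega|)^{-2d}.$$
With (9) and (5), this proves (8).

**Case 2: $d>-1/2$.** Put $s=\max(-d,0)<1/2$. Then $\min\{1,4^j\omega^2\}\lesssim4^{js}|\omega|^{-2d}$, so (9) gives $\sum_l\alpha_{lj}^2\lesssim2^{-j(1-2s)}\sigma(u)^2$. Superadditivity of $e^x-1$ on $[0,\infty)$ gives
$$\|\Delta_j(U_l)\|_{\psi_2}\le\frac{\alpha_{lj}}{\sqrt{\log(1+2^{q-j})}}.$$
By Minkowski's inequality and $q\le j(q-j+1)$,
$$\Big(\sum_l\vartheta_l^2\Big)^{1/2}\lesssim\sigma(u)\sum_{j=1}^q\frac{2^{-j(1/2-s)}}{\sqrt{q-j+1}}\lesssim\frac{\sigma(u)}{\sqrt q}.$$
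This proves (8). ∎

*Proof of Theorem 5.2.* For the mean, apply Lemma D.1 with $W=n$, $t=\varphi_k(n)$ and $m=t\mathbf 1_n$. Probability vectors are unbiased, so $R_k\asymp\varphi_k(n)$ for $1\le k\le n/4$.

For regression, let $1\le k\le cn$ with $c$ a small constant. Put
$$r_k:=\begin{cases}A+B,&d>-1/2,\\(k/n)^\gamma,&d\le-1/2,\end{cases}\qquad A:=n^{-\gamma},\quad B^2:=\frac kn\sqrt{\log(n/k)},$$
and let $W=\lceil nr_k\rceil$. For small $c$ we have $4\le(n/k)^{2/5}\le W/k\le n/k$.

We claim that $\varphi_k(W)\asymp r_k$. For $d\le-1/2$ this follows from $(1-\gamma)(1/2-d)=\gamma$. For $d>-1/2$, the two terms of $\varphi_k(W)$ have orders $A(A/r_k)^{1/2-d}$ and $B^2/r_k$, and their sum has order $r_k$.

Let $\mathcal W$ consist of the $W$ indices closest to $n/2$. The family in Lemma D.1(a) has bias at most $W/n$, so $R_k\lesssim r_k$. Lemma D.1(b), applied to $f(x)=c'(r_k/4-|x-1/2|)_+$ with a small constant $c'$, gives $R_k\gtrsim r_k$.

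The condition $n\varepsilon\ge C\Lambda$ makes these formulas valid for $1\le k\le k_{\max}$. In both problems they imply $R_k\lesssim(1+\varepsilon k)^2R_{k_0}$. Corollary 3.3 yields $\mathfrak M(\varepsilon,\delta)\asymp R_{k_0}$, which is the table. ∎

*Proof of Proposition 5.3.* The upper bounds carry over. For the lower bounds we use the coupling method of Acharya et al. (2021).

If $v\in V_S$, the laws $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu+v,\Sigma)$ have the same marginal outside $S$, and their total variation distance is at most $\|v\|_*$. Coupling their conditional laws maximally gives an expected Hamming distance of at most $|S|\,\|v\|_*$.

Let $k=\lfloor1/(30\varepsilon)\rfloor$. Cut $[n]$ into at most $k$ blocks of length at most $L=\lceil n/k\rceil\asymp n\varepsilon$. Let $\iota(i)$ be the first index in the block of $i$. By (5),
$$\|e_i-e_{\iota(i)}\|_*^2\lesssim\int\min\{1,L^2\omega^2\}|\omega|^{2d}d\omega.$$
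So these norms are bounded by some $\chi$ of order $1$, $\sqrt{\log L}$ or $L^{-d-1/2}$, according as $d>-1/2$, $d=-1/2$ or $d<-1/2$.

Put $t=k/(n\chi)$. The vector $t\mathbf 1_n$ equals $\sum_it(e_i-e_{\iota(i)})$ plus a vector with at most $k$ nonzero entries. Gluing the couplings for these summands gives $X\sim\mathcal N(0,\Sigma)$ and $X'\sim\mathcal N(t\mathbf 1_n,\Sigma)$ with
$$\mathbb E\,d_H(X,X')\le2nt\chi+k=3k.$$
Hence $\mathbb P(d_H(X,X')>1/\varepsilon)\le1/10$. If (3) held with $r<t/2$, then (2) would give
$$0.95\le\mathbb P(|\mathcal A(X')-t|\le r)\le e(\beta+\delta/\varepsilon)+0.1<0.4,$$
which is false. So $\mathfrak M(\varepsilon,\delta)\ge t/2\asymp1/(L\chi)$.

For $d>-1/2$, the remaining term $n^{d-1/2}$ follows from Le Cam's two-point bound, because the calculation behind (7) gives $\|\mathbf 1_n\|_*\lesssim n^{1/2-d}$. ∎
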